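# On the Spectrum of the Trade-Off Model: Rigidity, Sharp Lower Bounds, and the Number of Shape Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off (TRO) model of Tsang and Shehadeh minimizes a weighted average of the empirical cost and the worst-case cost over an ambiguity set, called its shape parameter. Varying the weight produces a spectrum of decisions. We determine how well this spectrum can stand in for the decisions obtained by varying the radius of a distributionally robust model. We consider convex problems with non-negative costs and $N$ distinct observations, measure the loss by the worst-case approximation ratio, and allow any $k$ shape parameters that do not depend on the cost function.

For $\phi$-divergence balls on the sample with radii in a bounded interval $(0,R]$, we prove that a fixed number of shape parameters keeps the ratio bounded in $N$ if and only if one does, and that this happens exactly when $\phi$ grows like a power. For the Kullback–Leibler divergence, the best ratio has order $(\log N)^{1/k}/(1+k^{-1}\log\log N)^{1+1/k}$, uniformly in $k$. Hence $\Theta(\log\log N)$ shape parameters are necessary and sufficient for a constant ratio. For the $\chi^2$-divergence with unrestricted radius, the best ratio has order $N^{1/(4k+1)}$. For Wasserstein balls on the real line and Lipschitz costs, it is infinite for every $k$. All lower bounds use problems that are affine in a single decision variable.

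## 1. Introduction

A decision-maker wishes to minimize $\mathbb E_{\mathbb P^\star}[f(x,\xi)]$ over $x\in\mathcal X$, but knows $\mathbb P^\star$ only through observations $\hat\xi_1,\dots,\hat\xi_N$. Write $f_x=f(x,\cdot)$, and let $\widehat{\mathbb E}$ denote expectation under the empirical distribution $\widehat{\mathbb P}$. Sample average approximation (SAA) minimizes $\widehat{\mathbb E}[f_x]$. Distance-based distributionally robust optimization (DRO) takes a ball $\mathcal B_r$ of radius $r$ around $\widehat{\mathbb P}$ and solves

$$\min_{x\in\mathcal X}\rho_r(f_x),\qquad \rho_r(z):=\sup_{\mathbb Q\in\mathcal B_r}\mathbb E_{\mathbb Q}[z].\tag{1}$$

Tsang and Shehadeh (2024) control conservatism in another way. Their TRO model fixes one ambiguity set $\mathcal Q$, the *shape parameter*, and solves

$$\min_{x\in\mathcal X}\Big\{(1-\theta)\widehat{\mathbb E}[f_x]+\theta\sup_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}[f_x]\Big\}.\tag{2}$$

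The solutions for $\theta\in[0,1]$ form its *spectrum*. Criteria of this kind go back to Hodges and Lehmann (1952), and Wang et al. (2023) study the case in which $\mathcal Q$ is a ball.

When $\mathcal Q=\mathcal B_R$, the spectrum has the same endpoints as the family of solutions to (1) for $r\in[0,R]$. In their Appendix H.1, Tsang and Shehadeh compare the two families numerically. They find agreement for the 1-Wasserstein distance and disagreement for total variation, and they leave the study of spectra under different shape parameters open. This raises two questions. If the appropriate radius is unknown, how much can be lost by choosing from the spectrum? Can the loss be removed by a better shape parameter, or by several?

Existing results do not settle these questions. For bounded costs and small radii, DRO with any smooth divergence is close to mean–variance optimization (Gotoh et al., 2018; Duchi et al., 2021). Our results show that such divergences nevertheless behave very differently. Divergence-based objectives are also known to be equivalent to Orlicz norms (Ahmadi-Javid and Pichler, 2017; Dommel and Pichler, 2020; Fröhlich and Williamson, 2023), but the standard comparison between two radii loses their ratio.

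Several recent papers approximate robust problems by simpler ones. Meng et al. (2026) replace Wasserstein DRO by a search along the segment between the SAA and robust solutions. Fairbrother et al. (2026) approximate a discrete uncertainty set by a budgeted one. Gupta et al. (2025) construct, for a given problem, small sets of solutions that serve a whole class of objectives. We know of no earlier lower bound that holds for all shape parameters.

To make the lower bounds as strong as possible, we allow $k$ shape parameters $\mathcal Q_1,\dots,\mathcal Q_k$ and study

$$\min_{x\in\mathcal X}\sum_{j=0}^k\theta_j\sigma_j(f_x),\qquad \sigma_0:=\widehat{\mathbb E},\quad \sigma_j(z):=\sup_{\mathbb Q\in\mathcal Q_j}\mathbb E_{\mathbb Q}[z],\tag{3}$$

where $\theta$ is a probability vector. Model (2) is the case $k=1$.

### 1.1 Contributions

Our results concern convex problems with non-negative costs. Shape parameters may depend on the data but not on the cost function, while the weights may depend on both and on the radius. We call the worst-case approximation ratio of the spectrum its *gap*.

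- *Characterization of bounded gaps.* For $\phi$-divergence balls on the sample with radii in $(0,R]$, $R<\infty$, the shape parameter $\mathcal B_R$ has a gap bounded in $N$ if $\phi$ grows like a power. Otherwise, no fixed number of shape parameters does (Theorem 1). The proof rests on a rigidity theorem for functions of a difference of two variables (Theorem 2).

- *Sharp rates.* We determine the order of the best gap for all $k$ for the Kullback–Leibler (KL) divergence with bounded radius (Theorem 3), and for $\phi(t)=|t-1|^\kappa$, $\kappa>1$, with unrestricted radius (Theorem 4). The KL ball itself is not the best shape parameter: it loses a factor of order $\log\log N$ (Proposition 1).

- *Wasserstein balls.* On the real line, finitely many shape parameters give no finite guarantee for Lipschitz costs. For orders $p>1$, this remains true for costs that are convex in $\xi$ (Theorem 5).

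### 1.2 Structure of the paper

Section 2 defines the gap and reduces it to a comparison of two cost profiles. Section 3 characterizes bounded gaps, Section 4 gives the sharp rates, and Section 5 treats Wasserstein balls. Section 6 concludes. Proofs are in Appendix A.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, $(t)_+=\max\{t,0\}$, and $\mathbf 1_A$ for the indicator of $A$. The norm $\|\cdot\|_q$ is that of $L^q(\widehat{\mathbb P})$. Logarithms are natural unless a base is shown. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The observations are distinct throughout.

## 2. The Gap of a Spectrum

In this section, we define the gap and give two tools for bounding it. The support $\Xi$ is the sample in Sections 3 and 4, and $\mathbb R$ in Section 5. Let $\mathcal Z$ be the cone of non-negative Lipschitz functions on $\Xi$. A shape parameter is any non-empty set of distributions on $\Xi$ with uniformly bounded first moments. The Lipschitz and moment conditions are automatic when $\Xi$ is finite. On $\mathcal Z$, the functionals $\sigma_j$ and $\rho_r$ are finite, monotone and sublinear, and they commute with the addition of constants.

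**Definition 2.1 (Convex Problem).** A *convex problem* consists of a non-empty compact convex set $\mathcal X\subset\mathbb R^n$ and a function $f$ such that $f_x\in\mathcal Z$ for all $x$, and $f(\cdot,\xi)$ is convex with Lipschitz modulus bounded by a member of $\mathcal Z$. Its *spectrum* is the set of all decisions that solve (3) for some $\theta$.

**Definition 2.2 (Gap).** Fix $R\in(0,\infty]$. The *gap* $\Gamma(\mathcal Q_1,\dots,\mathcal Q_k)$ is the infimum of all $\gamma\ge1$ such that, for every convex problem and every finite $r\in(0,R]$, the spectrum contains a decision $x$ with
$$\rho_r(f_x)\le\gamma\min_{x'\in\mathcal X}\rho_r(f_{x'}).$$
The *best gap* $\Gamma_{N,k}$ is the infimum of the gap over all choices of $k$ shape parameters.

Write $y\preceq z$ if $\sigma_j(y)\le\sigma_j(z)$ for $j=0,\dots,k$. Let $\Delta\in[1,\infty]$ be the least constant such that $\rho_r(y)\le\Delta\rho_r(z)$ for all $y\preceq z$ in $\mathcal Z$ and all finite $r\in(0,R]$.

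**Lemma 1.** *We have $\Delta/4\le\Gamma(\mathcal Q_1,\dots,\mathcal Q_k)\le\Delta$. The lower bound holds even if only problems with $\mathcal X=[0,1]$ and $f$ affine in $x$ are allowed.*

**Lemma 2.** *Suppose that $\Delta<\infty$. For any $y_0,\dots,y_k\in\mathcal Z$ and finite $r_0,\dots,r_k\in(0,R]$, there is an index $i$ such that*
$$\rho_{r_i}(y_i)\le\Delta\Big(\widehat{\mathbb E}[y_i]+\sum_{l\ne i}\rho_{r_i}(y_l)\Big).$$

**Remark 1.** Shape parameters that place mass outside the sample do not escape the lower bounds of Sections 3 and 4. Take a Lipschitz partition of unity with $\pi_i(\hat\xi_i)=1$, and extend the cost by $f(x,\xi)=\sum_i\pi_i(\xi)f(x,\hat\xi_i)$. Every distribution then acts on $f$ as a distribution on the sample.

## 3. Divergences with a Bounded Gap

In this section, we identify the divergences for which the gap can be bounded independently of $N$. We represent a distribution on the sample by its density $g$ with respect to $\widehat{\mathbb P}$, so that
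$$\mathcal B_r=\{g\ge0\mid \widehat{\mathbb E}[g]=1,\ \widehat{\mathbb E}[\phi(g)]\le r\}.$$

**Assumption 1.** The function $\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite on $(0,\infty)$. Moreover, $\phi(1)=0$ and $\phi(t)>0$ for some $t>1$.

### 3.1 Power Growth

**Theorem 1.** *Let Assumption 1 hold and fix $R<\infty$. The following are equivalent.*

1. *There is $\kappa\in[1,\infty)$ such that $\phi(t)\asymp t^\kappa$ for large $t$.*
2. *The gap $\Gamma(\mathcal B_R)$ of the single shape parameter $\mathcal B_R$ is bounded in $N$.*
3. *There is a fixed $k$ such that $\liminf_{N\to\infty}\Gamma_{N,k}<\infty$.*

*If statement 1 holds and $\theta=(r/R)^{1/\kappa}$, then $(1-\theta)\widehat{\mathbb E}+\theta\rho_R\asymp\rho_r$ on $\mathcal Z$ for all $r\in(0,R]$, with constants depending only on $\phi$ and $R$.*

Thus, whenever the choice $\mathcal Q=\mathcal B_R$ of Tsang and Shehadeh has an unbounded gap, so does every choice of a fixed number of shape parameters. When the gap is bounded, the last assertion gives an explicit weight, and this weight also works for non-convex problems.

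**Example 1.** Total variation, the Burg entropy and the Hellinger divergence have power growth with $\kappa=1$, and $\phi(t)=(t-1)^2$ has it with $\kappa=2$. The KL divergence, $\phi(t)=t\log t-t+1$, and the $J$-divergence, $\phi(t)=(t-1)\log t$, do not have power growth.

### 3.2 A Rigidity Theorem

The difficult implication in Theorem 1 is from statement 3 to statement 1. For $k=1$, it reduces to an approximate multiplicative equation, as in Zippin's (1966) characterization of the $\ell_p$ bases. For $k>1$, different shape parameters can take over in different regimes, and no such equation is available. We use instead an approximate form of the Barvinok rank of tropical linear algebra (Develin et al., 2005).

**Definition 3.1 (Approximate Rank).** A function $V$ on an interval $J$ has *rank $k$ up to $C$* if, for all finite sets $S,A\subset\mathbb R$, there are functions $T_j:S\to\mathbb R$ and $H_j:A\to\mathbb R$, $j\in[k]$, such that
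$$V(a-s)-C\le\max_{j\in[k]}\{H_j(a)-T_j(s)\}\le V(a-s)\tag{4}$$
whenever $s\in S$, $a\in A$ and $a-s\in J$.

**Theorem 2.** *Let $U$ be Lipschitz on a half-line $[x_0,\infty)$. If $U$ has rank $k$ up to $C$ for some $k\in\mathbb N$ and $C>0$, then $U(x)-\alpha x$ is bounded for some $\alpha\in\mathbb R$.*

The proof first shows that $U$ is convex up to a constant. A large violation of convexity would have to build up slowly over many scales. These scales produce exponentially many values of $s$ that the functions $T_j$ must distinguish, whereas they can distinguish only polynomially many.

## 4. Sharp Rates

In this section, we determine the order of the best gap in two standard cases where it is unbounded.

### 4.1 The Kullback–Leibler Divergence

**Theorem 3.** *Let $\phi(t)=t\log t-t+1$ and $R<\infty$. For all $N\ge3$ and $k\ge1$,*
$$\Gamma_{N,k}\asymp\frac{(\log N)^{1/k}}{\big(1+k^{-1}\log\log N\big)^{1+1/k}},$$
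*with constants depending only on $R$.*

Since the constants do not depend on $k$, the next statement follows at once.

**Corollary 1.** *In the setting of Theorem 3, $\Gamma_{N,k_N}$ is bounded in $N$ if and only if $k_N\ge c\log\log N$ for some $c>0$ and all $N\ge3$.*

The upper bound uses Rényi balls whose conjugate exponents form a geometric sequence. The lower bound uses the following lemma, which limits the range of scales that one shape parameter can serve.

**Lemma 3.** *Let $G\ge16$. Let $\alpha:[0,L]\to(0,\infty)$ be continuous and strictly decreasing, and let $\beta:[0,L]\to[0,\infty)$ be measurable. Suppose that $\alpha(s)\ge(a-s)\beta(a)$ for all $0\le s<a\le L$. Then the set $\Omega$ of those pairs for which $\alpha(s)<G(a-s)\beta(a)$ satisfies*
$$\iint_\Omega\frac{ds\,da}{a-s}\le L\log(33\,G\log G).$$

For $k=1$, Theorem 3 gives the order $\log N/(\log\log N)^2$. The KL ball does not attain it.

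**Proposition 1.** *In the setting of Theorem 3 with $N\ge16$, we have $\Gamma(\mathcal B_R)\asymp\log N/\log\log N$, with constants depending only on $R$.*

### 4.2 Unrestricted Radii

Theorem 1 requires $R<\infty$. If the spectrum must serve every radius, from SAA to the worst observed scenario, the gap can be polynomial in $N$ even under power growth.

**Theorem 4.** *Let $\phi(t)=|t-1|^\kappa$ with $\kappa>1$, let $q=\kappa/(\kappa-1)$, and let $R=\infty$. For all $N,k\ge1$,*
$$\tfrac1{96}N^{1/(2kq+1)}\le\Gamma_{N,k}\le6N^{1/(2kq+1)}.$$

For the $\chi^2$-divergence, the best single shape parameter therefore has a gap of order $N^{1/5}$, and $\Theta(\log N)$ shape parameters are necessary and sufficient for a constant gap. The shape parameters in the upper bound are unions of TRO ambiguity sets. They are star-shaped about $\widehat{\mathbb P}$, as the hierarchy theorem of Tsang and Shehadeh requires.

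## 5. Wasserstein Balls

In this section, $\Xi=\mathbb R$ and $\mathcal B_r$ is the $p$-Wasserstein ball. For $p=1$ and convex Lipschitz $z$, we have $\rho_r(z)=\widehat{\mathbb E}[z]+r\operatorname{Lip}(z)$ (Mohajerin Esfahani and Kuhn, 2018, Theorem 6.3). Models (1) and (2) then coincide for $\mathcal Q=\mathcal B_R$ and $\theta=r/R$. The multivariate form of this identity explains the agreement that Tsang and Shehadeh observed. It depends both on the order being one and on convexity in $\xi$.

**Theorem 5.** *For every sample in $\mathbb R$, every $p\in[1,\infty)$, every $R>0$ and every $k$, we have $\Gamma_{N,k}=\infty$. This holds even if only bounded costs are allowed. If $p>1$, it also holds if only costs that are convex in $\xi$ are allowed.*

## 6. Conclusion

We have measured how far the spectrum of the TRO model can replace the choice of a DRO radius. For divergence balls of bounded radius, the original model has a bounded gap exactly under power growth, and a fixed number of additional shape parameters does not enlarge this class. For the KL divergence, the number needed grows like $\log\log N$.

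These are worst-case results for a multiplicative criterion. The hard instances have rare scenarios with very large costs. We have not optimized the constants, and the KL lower bound is informative only asymptotically. Additive guarantees for costs of limited range, and shape parameters designed for one particular cost function, remain to be studied.

## Appendix A. Proofs

When $\Xi$ is the sample, we put $L=\log N$, $w(\hat\xi_i)=\log(N/i)$ and $A_a=\{w\ge a\}$ for $a\in[0,L]$. The set $A_a$ has $\lfloor Ne^{-a}\rfloor$ elements, so
$$e^{-a}/2\le\widehat{\mathbb P}(A_a)\le e^{-a}.\tag{5}$$

### A.1 Proof of Lemma 1

Let $x_r$ solve (1). The function $\sum_j\theta_j[\sigma_j(f_x)-\sigma_j(f_{x_r})]$ is continuous, convex in $x$ and linear in $\theta$, and both domains are compact and convex. By the minimax theorem (Sion, 1958), it has a saddle point $(x',\theta')$, and its value is at most zero. Hence $x'$ is in the spectrum and $f_{x'}\preceq f_{x_r}$. This gives $\Gamma\le\Delta$.

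Conversely, let $y\preceq z$ and $\eta>0$. On $\mathcal X=[0,1]$, define $f_x=(1-x)y+x(2z+\eta)$. For $x\ge1/2$, we have $f_x\ge z+\eta/2$, so $\sigma_j(f_x)>\sigma_j(f_0)$ for every $j$. The spectrum therefore lies in $[0,1/2)$, where $\rho_r(f_x)\ge\rho_r(y)/2$. On the other hand, $\rho_r(f_1)=2\rho_r(z)+\eta$. If $\Gamma<\infty$, letting $\eta\to0$ gives $\rho_r(y)\le4\Gamma\rho_r(z)$. ∎

### A.2 Proof of Lemma 2

For each $j\in[k]$, select an index $l$ that maximizes $\sigma_j(y_l)$. Some $i\in\{0,\dots,k\}$ is never selected. Then $y_i\preceq\widehat{\mathbb E}[y_i]+\sum_{l\ne i}y_l$, and the claim follows from the subadditivity of $\rho_{r_i}$. ∎

### A.3 Proof of Theorem 1

*Step 1: an Orlicz-type comparison.* Let $\nu_r(z)=\sup\{\widehat{\mathbb E}[hz]\mid h\ge0,\ \widehat{\mathbb E}[\phi(1+h)]\le r\}$. We show that, for some $c=c(\phi,R)\in(0,1)$,
$$c\big(\widehat{\mathbb E}[z]+\nu_r(z)\big)\le\rho_r(z)\le\widehat{\mathbb E}[z]+\nu_r(z)\qquad(z\ge0,\ 0<r\le R).\tag{6}$$
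This is a version, uniform in $r$, of the Orlicz equivalence cited in Section 1.

The upper bound follows by taking $h=(g-1)_+$. For the lower bound, fix $h_0>0$ with $\phi(1+h_0)>0$, and put
$$b=\frac{h_0}{\phi(1+h_0)},\qquad\epsilon=\min\Big\{\frac12,\frac1{4bR},\frac1{1+2b\phi(1/2)}\Big\}.$$
Let $h$ be feasible for $\nu_r$ and let $h'=h\mathbf 1_{\{h\ge h_0\}}$. By convexity, $h'\le b\phi(1+h)$, so $\mu:=\widehat{\mathbb E}[h']\le br$. The function $g=1+\epsilon(h'-\mu)$ is a density with $g\ge\epsilon h'$, and
$$\phi(g)\le\tfrac12\phi(1+2\epsilon h')+\tfrac12\phi(1-2\epsilon\mu)\le\epsilon\phi(1+h')+2\epsilon\mu\phi(1/2).$$
Thus $g\in\mathcal B_r$, and $\widehat{\mathbb E}[hz]\le h_0\widehat{\mathbb E}[z]+\rho_r(z)/\epsilon$. Since $\widehat{\mathbb E}\le\rho_r$, this proves (6).

*Step 2: statement 1 implies statement 2.* Choose $h_1>0$ and $C_1\ge1$ such that $h^\kappa/C_1\le\phi(1+h)\le C_1h^\kappa$ for $h\ge h_1$. If $h\ge0$ satisfies one of the constraints $\widehat{\mathbb E}[\phi(1+h)]\le r$ and $\widehat{\mathbb E}[h^\kappa]\le r$, then $h\mathbf 1_{\{h\ge h_1\}}/C_1$ satisfies the other. Let $q\in(1,\infty]$ be conjugate to $\kappa$. By (6) and Hölder duality,
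$$\rho_r(z)\asymp\widehat{\mathbb E}[z]+r^{1/\kappa}\|z\|_q.$$
Applying this at $r$ and at $R$ proves the last assertion of the theorem, and hence statement 2. Statement 2 plainly implies statement 3.

*Step 3: statement 3 implies statement 1.* Let $u(t)=\max\{v\ge1\mid\phi(v)\le t\}$. This function is concave, non-decreasing and unbounded, and $u(t)/t$ is non-increasing. Hence $U(x):=\log u(Re^x)$ is non-decreasing, unbounded and 1-Lipschitz.

If $\widehat{\mathbb P}(A)=p>0$, Jensen's inequality gives $p+\nu_r(\mathbf 1_A)=p\,u(r/p)$, which is non-decreasing in $p$. For $s,a\in[0,L]$, put $r=Re^{-s}$ and $F(s,a)=\rho_r(\mathbf 1_{A_a})$. By (5) and (6),
$$\tfrac c2e^{U(a-s)-a}\le F(s,a)\le e^{U(a-s)-a}.\tag{7}$$

By statement 3 and Lemma 1, there is a constant $\Delta_0$ such that, for arbitrarily large $N$, some $k$ shape parameters have $\Delta\le\Delta_0$. For these, define
$$y_{s,a}=\frac{\mathbf 1_{A_a}}{F(s,a)},\qquad\beta_j(a)=\sigma_j(\mathbf 1_{A_a}),\qquad\alpha_j(s)=\max_{a\in[0,L]}\sigma_j(y_{s,a}).$$
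The maximum is over finitely many functions, and it is at least one because $y_{s,0}=1$. Let $a_j$ attain it, and put $z_s=1+\sum_{j\in[k]}y_{s,a_j}$. Then $\rho_r(z_s)\le k+1$, $\widehat{\mathbb E}[z_s]\ge1$ and $\sigma_j(z_s)\ge\alpha_j(s)$.

Let $K=(k+2)\Delta_0$. Since $\rho_r(Ky_{s,a})=K>\Delta\rho_r(z_s)$, we have $Ky_{s,a}\not\preceq z_s$. Choose $x_0$ with $e^{U(x_0)}\ge2K/c$. If $a-s\ge x_0$, then $\widehat{\mathbb E}[Ky_{s,a}]\le1$ by (5) and (7). Hence some $j\in[k]$ satisfies $K\sigma_j(y_{s,a})>\alpha_j(s)$. Together with the definition of $\alpha_j$, this gives
$$F(s,a)/K\le\max_{j\in[k]}\beta_j(a)/\alpha_j(s)\le F(s,a).$$

By (7), inequality (4) holds for $U$ whenever $s,a\in[0,L]$ and $a-s\ge x_0$, with $H_j(a)=a+\log\beta_j(a)$, $T_j(s)=\log\alpha_j(s)$ and $C=\log(2K/c)$. Any two finite sets can be translated together into $[0,L]$ when $N$ is large. On finite sets, values $H_j=-\infty$ can be replaced by sufficiently negative numbers. Thus $U$ has rank $k$ up to $C$ on $[x_0,\infty)$.

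Theorem 2 now gives $U(x)=\alpha x+O(1)$, where $0<\alpha\le1$ by the properties of $U$. Hence $u(t)\asymp t^\alpha$ for large $t$. Since $u(\phi(v))=v$ for large $v$, statement 1 holds with $\kappa=1/\alpha$. ∎

### A.4 Proof of Theorem 2

Definition 3.1 is preserved by restricting the interval, translating or reflecting the argument, and adding an affine function. In particular, we may take $x_0=0$.

Call $j$ a *color* of the pair $(s,a)$ if it attains the maximum in (4). If $(s,a)$ and $(s',a')$ share a color, then
$$V(a-s)+V(a'-s')\le V(a-s')+V(a'-s)+2C,\tag{8}$$
provided that all four arguments lie in $J$.

Steps 1 and 2 show that $U$ exceeds each of its chords by at most a constant. Take a chord that $U$ exceeds by a maximal amount $D>0$, attained at distance $\delta$ from the nearer endpoint. Subtract the chord, move that endpoint to zero, and reflect if necessary. We obtain a continuous function $V$ on $[0,2\delta]$, of rank $k$ up to $C$, with
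$$V(0)=0,\qquad V(\delta)=D=\max V.$$
Put $m(t)=\max_{[0,t]}V$.

*Step 1: the running maximum grows slowly.* We claim that
$$m(2t)\le m(t)+16k^2C\qquad(0\le t\le\delta).\tag{9}$$
Suppose that $\eta:=m(2t)-m(t)>0$. Let $\psi(x)=(\eta/2)\sqrt{x/t}$, and let $x$ maximize $V-\psi$ on $[0,2\delta]$. The maximum is at least $m(2t)-\psi(2t)>m(t)$, so $x>t$ and $\psi(x)\ge\eta/2$. Also $x\le\delta$, because $\psi$ is strictly increasing and $V$ is maximal at $\delta$.

Among the $k+1$ pairs $(ix/k,\ x+ix/k)$, $i=0,\dots,k$, two share a color. By (8), there is $v\in[1/k,1]$ such that
$$2V(x)\le V(x+vx)+V(x-vx)+2C.$$
The maximality of $x$ then gives
$$2C\ge2\psi(x)-\psi(x+vx)-\psi(x-vx)=\psi(x)\big(2-\sqrt{1+v}-\sqrt{1-v}\big)\ge\frac\eta2\cdot\frac{v^2}4.$$
This proves (9).

*Step 2: counting.* Put $b=(16k^2+2)C$ and $n=\lfloor D/b\rfloor$. For $0\le i\le n$, let $h_i\in[0,\delta]$ be the first point at which $V$ equals $ib$. By (9),
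$$m(2h_{i-1})\le ib-2C\qquad(i\in[n]),\tag{10}$$
and so $h_i>2h_{i-1}$. Define
$$S_0=\{0\},\qquad S_i=S_{i-1}\cup(S_{i-1}+h_i-h_{i-1})\subset[0,h_i].$$
The two copies of $S_{i-1}$ are disjoint, so $|S_n|=2^n$. By induction, any $s<s'$ in $S_n$ satisfy $h_i-2h_{i-1}\le s'-s\le h_i$ for some $i\in[n]$.

Apply Definition 3.1 with $S=S_n$ and $A=\{s+h_i\mid s\in S_n,\ i\in[n]\}$. For $s<s'$ and $i$ as above, put $a=s+h_i$, and label the edge $\{s,s'\}$ with a color $j$ of $(s,a)$. Then $H_j(a)-T_j(s)\ge ib-C\ge0$. This has two consequences.

- Since $a-s'\in[0,2h_{i-1}]$, inequality (10) gives $H_j(a)-T_j(s')\le ib-2C$. Hence $T_j(s')-T_j(s)\ge C$.
- For any $s''\le s$ in $S_n$, we have $a-s''\in[0,2\delta]$, so $H_j(a)-T_j(s'')\le D$. Hence $T_j(s)-T_j(s'')\le D$.

Consider an increasing path $s^0<\dots<s^t$ whose edges all have label $j$. The first fact applied to its first $t-1$ edges, and the second applied to its last edge, give
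$$(t-1)C\le T_j(s^{t-1})-T_j(s^0)\le D.$$

We now use Seidenberg's (1959) argument for the Erdős–Szekeres theorem. Assign to each $s\in S_n$ the vector whose $j$th entry is the number of edges in the longest increasing path with label $j$ ending at $s$. If $s<s'$ and $\{s,s'\}$ has label $j$, the $j$th entry is larger at $s'$. The vectors are therefore distinct, and
$$2^n\le(D/C+2)^k\le\big((16k^2+2)(n+1)+2\big)^k.$$
This bounds $n$ in terms of $k$. Thus $D\le K$ for a constant $K=K(k,C)$.

*Step 3: from convex to linear.* As in Hyers and Ulam (1952), we pass to the convex envelope $\check U$ of $U$. Its value at a point is the infimum of the chords over that point, so $U-K\le\check U\le U$. Since $U$ is Lipschitz, $\alpha=\lim_{x\to\infty}\check U(x)/x$ is finite. The function $W(x)=\check U(x)-\alpha x$ is convex and $o(x)$, and hence non-increasing. It remains to exclude $W(x)\to-\infty$.

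In that case, $\limsup_{d\to\infty}[W(2d)-2W(d)]=\infty$. Indeed, otherwise $W(2d)+K'\le2(W(d)+K')$ for some $K'$ and all large $d$. Iterating from a large $d$ with $W(d)+K'<0$ would contradict $W(x)=o(x)$.

We can therefore choose $0<d_0<\dots<d_k$ successively so that
$$W(2d_i)+W(2d_l)-2W(d_l)>2C+2K\qquad(i<l).$$
Two of the pairs $(-d_i,d_i)$ share a color for $U$. For their indices $i<l$, inequality (8) gives
$$W(2d_i)+W(2d_l)\le2W(d_i+d_l)+2C+2K\le2W(d_l)+2C+2K,$$
a contradiction. ∎

### A.5 Proof of Lemma 3

The sets $I_i=\{s\mid2^{-i-1}<\alpha(s)/\alpha(0)\le2^{-i}\}$, $i\ge0$, split $[0,L]$ into finitely many consecutive intervals. Let $\ell_i$ be the length of $I_i$, and let $s_i=\min I_i$ when $I_i\ne\emptyset$. Put $m=\lceil\log_2(2G)\rceil$ and $M_i=\ell_i+\dots+\ell_{i+m}$.

Take $(s,a)\in\Omega$ with $s\in I_i$, and let $d=a-s$. Then
$$2\alpha(s)\ge\alpha(s_i)\ge(a-s_i)\beta(a)\ge\frac{(s-s_i)\alpha(s)}{Gd},$$
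so $d\ge(s-s_i)/(2G)$. Also,
$$\alpha(s+d/2)\ge\frac d2\beta(a)>\frac{\alpha(s)}{2G}>2^{-i-m-1}\alpha(0).$$
Hence $s+d/2\in I_i\cup\dots\cup I_{i+m}$, and $d\le2M_i$. Integrating first over $d$ and then over $s$, we obtain
$$\iint_\Omega\frac{ds\,da}{a-s}\le\sum_{i:\ell_i>0}\int_0^{\ell_i}\log\frac{4GM_i}{t}\,dt=\sum_{i:\ell_i>0}\ell_i\log\frac{4eGM_i}{\ell_i}.$$
Since $\sum_i\ell_i=L$ and $\sum_iM_i\le(m+1)L$, Jensen's inequality bounds this by $L\log(4eG(m+1))$. Finally, $m+1\le3\log G$ for $G\ge16$. ∎

### A.6 Proof of Theorem 3

Mixing a distribution with $\widehat{\mathbb P}$ shows that $\rho_r\le\rho_{cr}\le c\rho_r$ on $\mathcal Z$ for $c\ge1$. Replacing $R$ by one therefore changes $\Delta$ by at most a factor $\max\{R,1/R\}$, and we take $R=1$. Put $\Lambda=L^{1/k}>1$. The asserted order is $\Lambda/(\log(e\Lambda))^{1+1/k}$, and by Lemma 1 it suffices to bound $\Delta$.

*Step 1: two estimates.* The entropy inequality $\lambda\mathbb E_{\mathbb Q}[z]\le\mathrm{KL}(\mathbb Q\|\widehat{\mathbb P})+\log\widehat{\mathbb E}[e^{\lambda z}]$ gives
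$$\rho_r(z)\le\lambda^{-1}\big(r+\widehat{\mathbb E}[e^{\lambda z}-1]\big)\qquad(\lambda>0).\tag{11}$$
Next, if $r\le1$, $d\ge1$ and $p=\widehat{\mathbb P}(A)\ge re^{-d}/2$, then
$$\rho_r(\mathbf 1_A)\ge\frac r{3d}.\tag{12}$$
To see this, let $\epsilon=r/(3d)$, so that $\epsilon/p\le e^d$. The distribution $(1-\epsilon)\widehat{\mathbb P}+\epsilon\widehat{\mathbb P}(\cdot\mid A)$ gives $A$ mass at least $\epsilon$. Its divergence is at most
$$(p+\epsilon)\log(1+\epsilon/p)\le\epsilon+\epsilon\log(1+e^d)\le3d\epsilon=r.$$

*Step 2: the lower bound.* Fix any shape parameters with $\Delta<\infty$, and put $G=16\Delta$. For $s\in[0,L]$, let $r=e^{-s}$ and $z_s=e^{-s}+(w-s)_+$. By (5), $\widehat{\mathbb E}[e^{(w-s)_+/2}-1]\le e^{-s}$. Hence (11) gives
$$\rho_r(z_s)\le5r.\tag{13}$$
For $j\in[k]$, define $\alpha_j(s)=\sigma_j(z_s)$ and $\beta_j(a)=\sigma_j(\mathbf 1_{A_a})$. The function $\alpha_j$ is positive, continuous and strictly decreasing, and $\beta_j$ is monotone. Since $z_s\ge(a-s)\mathbf 1_{A_a}$, Lemma 3 applies. Call the resulting set $\Omega_j$.

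Let $d=a-s\ge d_0:=2\log G$ and $y=Gd\,\mathbf 1_{A_a}$. By (12) and (13), $\rho_r(y)\ge Gr/3>\Delta\rho_r(z_s)$, so $y\not\preceq z_s$. However,
$$\widehat{\mathbb E}[y]\le Gde^{-d}e^{-s}\le Ge^{-d/2}e^{-s}\le\widehat{\mathbb E}[z_s].$$
Thus $(s,a)\in\Omega_j$ for some $j\in[k]$.

If $d_0<L$, the pairs with $a-s\ge d_0$ have total measure
$$\int_{d_0}^L\frac{L-t}{t}\,dt\ge L\log\frac{L}{ed_0}$$
under $ds\,da/(a-s)$. Lemma 3 therefore gives $L\le ed_0(33G\log G)^k$, which also holds trivially if $d_0\ge L$. Consequently,
$$\Lambda\le200\,G(\log G)^{1+1/k}.$$
If $G\le e\Lambda$, this yields $G\ge\Lambda/[200(\log(e\Lambda))^{1+1/k}]$. If $G>e\Lambda$, the same bound is immediate.

*Step 3: the upper bound.* Put
$$B=\big\lceil3\Lambda/(\log(e\Lambda))^{1/k}\big\rceil,\qquad M=\frac{eB}{\log(eB)}.$$
We have $3\le B\le4\Lambda/(\log(e\Lambda))^{1/k}$ and $eB\ge(e\Lambda)^{1/2}$. It follows that
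$$B^k\log(eB)>L,\qquad e\le M\le\frac{8e\Lambda}{(\log(e\Lambda))^{1+1/k}}.\tag{14}$$

Let $q_j=B^j$ for $0\le j\le k$. For $j\in[k]$, let $\mathcal Q_j$ consist of the densities $g$ with $\|g\|_{q_j/(q_j-1)}\le2$. Then
$$\|z\|_{q_j}\le\sigma_j(z)\le2\|z\|_{q_j}\qquad(z\ge0,\ 0\le j\le k).\tag{15}$$
The case $j=0$ is trivial, and the right inequality is Hölder's. For the left one, take $h\ge0$ of unit dual norm with $\widehat{\mathbb E}[hz]=\|z\|_{q_j}$, and use the density $h+1-\widehat{\mathbb E}[h]\ge h$.

Now let $y\preceq z$ and $r\le1$. If $z=0$, then $y=0$. Otherwise, scale both so that $\rho_r(z)=r$. For $t\ge3$, we have $\widehat{\mathbb P}(z>t)\le re^{-t/3}$, since otherwise (12) with $d=t/3$ would give $\rho_r(z)>r$. Together with $\widehat{\mathbb E}[z]\le r$, this gives, for integers $q\ge1$,
$$\widehat{\mathbb E}[z^q]\le3^{q-1}r+3^qq!\,r\le2r(3q)^q.$$
By (15), the function $y'=y/12$ satisfies $\|y'\|_{q_j}\le q_jr^{1/q_j}$. Markov's inequality gives $\widehat{\mathbb P}(y'>t)\le r(q_j/t)^{q_j}$ for $0\le j\le k$.

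For $t\in[eq_j,eBq_j]$, this bound is at most $re^{-t/M}$, because $(\log v)/v$ decreases on $[e,eB]$. At $t=eBq_k$, it is less than $1/N$ by (14), so the probability is zero. Hence $\widehat{\mathbb P}(y'>t)\le re^{-t/M}$ for all $t\ge e$, and
$$\widehat{\mathbb E}[e^{y'/(2M)}-1]\le\frac{e^{1/2}}{2M}\widehat{\mathbb E}[y']+\int_e^\infty\frac{r}{2M}e^{-t/(2M)}\,dt\le2r.$$
By (11), $\rho_r(y')\le6Mr$. Thus $\Delta\le72M$, and (14) completes the proof. ∎

### A.7 Proof of Proposition 1

As in A.6, replacing $R$ by one, both in the range of radii and in the shape parameter, changes $\Delta$ by a factor depending only on $R$. So let $\sigma_1=\rho_1$, and note that $\log L\ge1$.

For the upper bound, let $y\preceq z$ and $\rho_r(z)=r\le1$. Then $\widehat{\mathbb E}[y]\le r$ and $\rho_1(y)\le\rho_1(z)\le1$. Applying (12) at radius one to a singleton, with $d=L$, gives $\max y\le3L$. For $\lambda=(\log L)/(3L)$, convexity gives $e^{\lambda y}-1\le y/3$. By (11), $\rho_r(y)\le4rL/\log L$.

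For the lower bound, take $s=L/2$, $a=s+\log L\le L$ and $y=(L/60)\mathbf 1_{A_a}$. Since $z_s\ge(L/2)\mathbf 1_{A_L}$, inequality (12) gives $\rho_1(z_s)\ge1/6$. Since $z_0\ge a\mathbf 1_{A_a}$, inequality (13) gives $\rho_1(y)\le1/6$. Also $\widehat{\mathbb E}[y]\le e^{-s}\le\widehat{\mathbb E}[z_s]$. Hence $y\preceq z_s$.

At $r=e^{-s}$, we have $\rho_r(y)\ge rL/(180\log L)$ and $\rho_r(z_s)\le5r$. Thus $\Delta\ge L/(900\log L)$, and Lemma 1 applies. ∎

### A.8 Proof of Theorem 4

Write $\tau_t=\rho_{t^\kappa}$, the worst-case expectation over densities with $\|g-1\|_\kappa\le t$. We use three facts on $\mathcal Z$.

- **(a)** If $t\le t'$, then $\tau_t\le\tau_{t'}\le(t'/t)\tau_t$. This follows by mixing with $\widehat{\mathbb P}$.
- **(b)** If $h\ge0$, $\widehat{\mathbb E}[h]\le1$ and $\|h\|_\kappa\le t$, then $\widehat{\mathbb E}[hz]\le2\tau_t(z)$. This follows from the density $1+(h-\widehat{\mathbb E}[h])/2$. In particular, $\tau_t(\mathbf 1_A)\ge1/2$ if $\widehat{\mathbb P}(A)\ge t^{-q}$.
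- **(c)** If $t\ge1$, then $\tau_t(\mathbf 1_A)\le2t\,\widehat{\mathbb P}(A)^{1/q}$, by Hölder's inequality.

Let $G=N^{1/(2kq+1)}$ and $t_j=G^{2j+1/q}$ for $0\le j\le k$. Then $t_0^q=G$ and $t_k^q=N$.

*Lower bound.* We may assume that $G\ge2$. Choose sets $E_l$ with $t_l^{-q}\le\widehat{\mathbb P}(E_l)\le2t_l^{-q}$, and put $y_l=G^l\mathbf 1_{E_l}$. By (b), $\tau_{t_i}(y_i)\ge G^i/2$. For $l<i$, we have $\tau_{t_i}(y_l)\le G^l$. For $l>i$, fact (c) gives $\tau_{t_i}(y_l)\le4G^{2i-l}$. Finally, $\widehat{\mathbb E}[y_i]\le2G^{i-1}$. Hence
$$\widehat{\mathbb E}[y_i]+\sum_{l\ne i}\tau_{t_i}(y_l)\le12G^{i-1}$$
for every $i$. Lemma 2 gives $\Delta\ge G/24$, and Lemma 1 gives the claim.

*Upper bound.* For $j\in[k]$ and $t\in[t_{j-1},t_j]$, put $\omega_t=(t_{j-1}/t)^{1/2}\in[1/G,1]$. Define
$$\mathcal Q_j=\bigcup_{t\in[t_{j-1},t_j]}\big\{(1-\omega_t)\widehat{\mathbb P}+\omega_t\mathbb Q\mid\mathbb Q\in\mathcal B_{t^\kappa}\big\}.$$
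For $t,t'$ in this interval, fact (a) gives $\omega_{t'}\tau_{t'}\le G\omega_t\tau_t$. Also $\widehat{\mathbb E}\le G\omega_t\tau_t$. Hence $\omega_t\tau_t\le\sigma_j\le2G\omega_t\tau_t$. If $y\preceq z$, it follows that
$$\tau_t(y)\le2G\tau_t(z)\qquad(t_0\le t\le t_k).\tag{16}$$
For $t\ge t_k$, fact (b) for a singleton gives $\tau_t(y)\le\max y\le2\tau_{t_k}(y)\le4G\tau_t(z)$.

For $t\le t_0$, take a density $g$ with $\|g-1\|_\kappa\le t$, and let $h=(t_0/t)(g-1)\mathbf 1_{\{g-1>G\}}$. Then $\|h\|_\kappa\le t_0$. Since $h\ge G$ on its support, $\widehat{\mathbb E}[h]\le G^{1-\kappa}t_0^\kappa=1$. As $g\le1+G+(t/t_0)h$, facts (a) and (b) and inequality (16) give
$$\widehat{\mathbb E}[gy]\le2G\,\widehat{\mathbb E}[z]+4G(t/t_0)\tau_{t_0}(z)\le6G\tau_t(z).$$
Thus $\Delta\le6G$. ∎

### A.9 Proof of Theorem 5

The proofs of Lemmas 1 and 2 remain valid if cost profiles are restricted to the bounded members of $\mathcal Z$, or to its convex members. Let $b$ be the largest observation. For $u>0$, consider either

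- the bounded function $z_u(\xi)=\min\{(\xi-b)_+,u\}$, with $\beta=1$; or
- when $p>1$, the convex function $z_u(\xi)=(\xi-b-u)_+$, with $\beta=1-p$.

Both vanish on the sample. At distance $d$ from any observation, they are at most $\min\{d,u\}$ and $\min\{d,d^pu^{1-p}\}$, respectively. Integrating against a coupling gives
$$\rho_r(z_u)\le r\min\{1,(u/r)^\beta\}.$$
Moving the largest observation to $b+2u$ gives $\rho_{2u}(z_u)\ge u/N$.

Fix $u_0>0$ with $2u_0\le R$, and let $K>1$. Put $u_i=u_0K^{-i}$, $r_i=2u_i$ and $y_i=u_i^{-\beta/2}z_{u_i}$. For $l\ne i$, the two bounds give
$$\frac{\rho_{r_i}(y_l)}{\rho_{r_i}(y_i)}\le2^{1+|\beta|}N\min\big\{(u_l/u_i)^{\beta/2},(u_l/u_i)^{-\beta/2}\big\}\le2^{1+|\beta|}NK^{-|\beta|/2}.$$
If $\Delta$ were finite, Lemma 2 would give $1\le\Delta k\,2^{1+|\beta|}NK^{-|\beta|/2}$ for every $K$. This is impossible because $\beta\ne0$. By Lemma 1, the gap is infinite. ∎

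## References

Ahmadi-Javid, A., Pichler, A., 2017. An analytical study of norms and Banach spaces induced by the entropic value-at-risk. *Mathematics and Financial Economics* 11, 527–550.

Develin, M., Santos, F., Sturmfels, B., 2005. On the rank of a tropical matrix. In: *Combinatorial and Computational Geometry*, MSRI Publications 52, 213–242.

Dommel, P., Pichler, A., 2020. Convex risk measures based on divergence. Preprint.

Duchi, J.C., Glynn, P.W., Namkoong, H., 2021. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research* 46, 946–969.

Fairbrother, J., Goerigk, M., Zeng, Q., 2026. Constructing data-driven budgeted uncertainty sets for robust optimization. arXiv:2610.37537.

Fröhlich, C., Williamson, R.C., 2023. Tailoring to the tails: Risk measures for fine-grained tail sensitivity. arXiv:2208.03066.

Gotoh, J., Kim, M.J., Lim, A.E.B., 2018. Robust empirical optimization is almost the same as mean–variance optimization. *Operations Research Letters* 46, 448–452.

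Gupta, S., Moondra, J., Singh, M., 2025. Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555.

Hodges, J.L., Lehmann, E.L., 1952. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics* 23, 396–407.

Hyers, D.H., Ulam, S.M., 1952. Approximately convex functions. *Proceedings of the American Mathematical Society* 3, 821–828.

Meng, L., Cory-Wright, R., Wiesemann, W., 2026. A shrinkage path heuristic for Wasserstein distributionally robust optimization. arXiv:2608.14336.

Mohajerin Esfahani, P., Kuhn, D., 2018. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* 171, 115–166.

Seidenberg, A., 1959. A simple proof of a theorem of Erdős and Szekeres. *Journal of the London Mathematical Society* 34, 352.

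Sion, M., 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Tsang, M.Y., Shehadeh, K.S., 2024. On the trade-off between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. arXiv:2410.19234.

Wang, S., Wang, H., Honorio, J., 2023. Learning against distributional uncertainty: On the trade-off between robustness and specificity. Preprint.

Zippin, M., 1966. On perfectly homogeneous bases in Banach spaces. *Israel Journal of Mathematics* 4, 265–272.
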